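\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{plain}\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}\newtheorem{rmk}[defn]{Remark}
\newcommand{\C}{\mathrm{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textbf{Criterion Collapse under Linear Models:\\What a Convex Criterion Can Do That a Loss Cannot}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expected convex losses and their CVaR, DRO and tilted counterparts are all convex functionals of the random classification margin that depend only on its distribution. We determine exactly which families of symmetric monotone noise models admit such a criterion whose minimization over linear classifiers also minimizes the error probability, for all bounded inputs with a density. There are two kinds. The first is a single link function known up to scale, where an expected loss already suffices. The second is label flipping at an unknown rate, where every expected convex loss fails but an explicit gain--loss criterion succeeds. On any other family, one boundary case aside, every convex criterion can be made to contradict the Bayes classifier on nearly half of the inputs. In particular, no convex criterion is consistent for both the logit and the probit model, and none is a weak learner for halfspaces under Massart noise.
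\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A training objective involves two choices. A \emph{loss} scores each example, and a \emph{criterion} turns the resulting distribution into a number. The theory of convex surrogates fixes the criterion to be the mean and varies the loss \citep{bartlett}. Allowing the criterion to vary yields a much larger supply of convex objectives, including tail averages, worst cases over reweightings, variance penalties and pairwise comparisons. Can any of them solve a classification problem that no convex loss can?

\citet{holland} introduced the notion of \emph{criterion collapse} to study whether a change of criterion changes what is learned. When all measurable scoring functions are available, that paper shows that a large class of criteria lead back to error probability minimizers, as the mean does. It also gives an example with two classifiers in which a restricted model breaks this conclusion. Restricted models are thus where a new criterion could make a difference. They are also where collapse is hard to obtain when it is wanted. For linear classifiers, expected convex losses are known to fail under mild label noise \citep{ls10,dgt}, and those results do not say whether convexity or averaging is responsible.

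Here we settle the question for linear models with symmetric monotone noise. After setting up the problem, we state in \S\ref{sec:which} a necessary and sufficient condition on a family of noise models for \emph{some} convex criterion to collapse into error probability minimizers on the whole family. It shows that leaving the mean buys exactly one thing, namely tolerance to an unknown flip rate. We give the criteria that succeed in \S\ref{sec:can}, show how badly all criteria fail elsewhere in \S\ref{sec:cannot}, and explain the mechanism in \S\ref{sec:why}. The negative direction is the substantial one, since it assumes no functional form, smoothness or monotonicity of the criterion. Our results concern one fixed, unregularized criterion and noise that treats the two classes alike. The criterion itself may treat them differently. Complete proofs are in \S\ref{sec:proofs}.

\section{Criterion Collapse under Linear Models}\label{sec:collapse}

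\subsection{Preliminaries}

\paragraph{Convex criteria}
Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. A \emph{convex criterion} assigns a real number $\C(M)$ to each bounded random variable $M$, subject to three conditions.
\begin{itemize}
\item[(C1)] $\C(M)$ depends only on the distribution of $M$.
\item[(C2)] $\C(\lambda M+(1-\lambda)N)\le\lambda\C(M)+(1-\lambda)\C(N)$ for jointly distributed $M,N$ and $\lambda\in[0,1]$.
\item[(C3)] $\C(M_n)\to\C(M)$ if the $M_n$ are uniformly bounded and converge to $M$ in distribution.
\end{itemize}
We apply criteria to margins, so the loss is absorbed into $\C$. For any convex $\phi:\RR\to\RR$, the mean of $\phi(M)$ is a convex criterion. So is any optimized certainty equivalent (OCE) of $\phi(M)$, such as CVaR or the positively tilted risk, and so is its Cressie--Read DRO risk. Non-monotonic maps such as $\operatorname{Var}(M)-\E M$ also qualify.

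\paragraph{Links and problems}
A \emph{link} is a non-decreasing, left-continuous function $g:(0,\infty)\to(0,1]$, extended to an odd function on $\RR$. Put $a_g=g(0+)$ and $b_g=g(\infty)$. A \emph{$g$-problem} consists of a bounded random vector $X\in\RR^d$ with a Lebesgue density and a label $Y\in\{-1,1\}$ such that
\[
\E[Y\mid X]=g(\ip{w^*}{X})\qquad\text{for some }w^*\neq0 .
\]
The logit and probit models have links $\tanh(u/2)$ and $2\Phi(u)-1$. A link equal to a constant $c$ on $(0,\infty)$ is a \emph{flip link of level $c$}. It describes a halfspace whose labels are flipped independently with probability $(1-c)/2$. For $0<t<\infty$ let $g_t(u)=g(tu)$. Let $g_\infty$ be the flip link of level $b_g$ and, when $a_g>0$, let $g_0$ be the flip link of level $a_g$.

\paragraph{Collapse}
For $w\in\RR^d$ define the margin, the error probability, and the disagreement with the Bayes classifier by
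\[
M_w=Y\ip{w}{X},\qquad \err(w)=\PP\{M_w\le0\},\qquad D(w)=\PP\{\ip{w}{X}\ip{w^*}{X}\le0\}.
\]
For $w\ne0$, the excess $\err(w)-\err(w^*)$ is the integral of $|g(\ip{w^*}{X})|$ over the disagreement event. The integrand is almost surely positive, so $\err(w_n)\to\err(w^*)$ if and only if $D(w_n)\to0$. We call $(w_n)$ \emph{minimizing} if $\C(M_{w_n})\to\inf_w\C(M_w)$, where the infimum may be $-\infty$.

\begin{defn}
A criterion $\C$ \emph{collapses on} a family $\GG$ of links if, for every $g\in\GG$ and every $g$-problem, each minimizing sequence satisfies $\err(w_n)\to\err(w^*)$.
\end{defn}
\noindent This is the sequential notion of \citet[\S3.2]{holland}, with linear scores in place of arbitrary ones. The family $\GG$ expresses what is known about the noise when the criterion is chosen.

\subsection{Existing results for the mean}\label{sec:existing}

The best-known obstruction concerns flip links.
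\begin{thm}[Convex potentials; \citealp{ls10}]
Let $\phi$ be convex, non-increasing and continuously differentiable, with $\phi'(0)<0$ and $\phi(\infty)=0$. For each flip probability in $(0,1/2)$ there is a linearly separable distribution on three points of $\RR^2$ such that every minimizer of $\E\phi(M_w)$ under the flipped labels has error $1/2$ on the clean labels.
\end{thm}
\noindent \citet{mansour} extend this to asymmetric proper losses and avoid it by leaving the linear model. The linear loss of \citet{vanrooyen}, minimized over a ball, is unaffected by flips, but it can be inaccurate even on clean separable data \citep{ls22}. When the flip rate is known, a convex loss tuned to it succeeds \citep{bylander,dgt}. For Massart noise, where the flip probability varies with the input below a fixed bound, \citet[Thm.~3.1]{dgt} show that no expected convex loss gives a weak learner. All of these results concern the mean of a loss.

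\subsection{Which noise models allow collapse?}\label{sec:which}

Our main result covers all convex criteria and all families of links.

\begin{thm}[Classification]\label{thm:main}
Some convex criterion collapses on a family $\GG$ if and only if one of the following holds.
\begin{itemize}
\item[\textup{(F)}] Every member of $\GG$ is a flip link.
\item[\textup{(S)}] $\GG\subset\{g_t:0<t\le\infty\}$ for a single link $g$ with $g(u)>g(0+)$ for all $u>0$.
\end{itemize}
Under \textup{(S)}, an expected convex loss collapses on $\GG$. Under \textup{(F)} with at least two levels, no expected convex loss does.
\end{thm}

\begin{rmk}[Special cases]\label{rmk:cases}
The logit and probit links are not rescalings of each other, so no convex criterion collapses on both. The same holds for the links $c\tanh(u/2)$ with two values of $c$, which describe logistic labels that are then flipped. Thus a convex criterion can handle logistic noise, or flips of unknown rate, but not the two combined.
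\end{rmk}

\begin{rmk}[Criteria that see the label]\label{rmk:label}
Suppose $\widetilde\C(S,Y)$ depends on the joint law of score and label, is convex in $S$, and is continuous as in (C3). This allows asymmetric losses, class-wise risks of bounded weight, and pairwise ranking losses. Such criteria collapse on no additional families. Given a $g$-problem $(X,Y)$ and an independent fair sign $\epsilon$, the pair $(\epsilon X,\epsilon Y)$ is a $g$-problem with the same $D$. Its score and label are distributed as $(\epsilon M_w,\epsilon)$. On this problem $\widetilde\C$ therefore agrees with the convex criterion $M\mapsto\widetilde\C(\epsilon M,\epsilon)$. The same argument extends Theorem \ref{thm:coin} below.
\end{rmk}

\section{Success and Failure of Convex Criteria}

\subsection{Criteria that collapse}\label{sec:can}

Case (S) is handled by the classical matching loss \citep{auer}.

\begin{prop}[Known link]\label{prop:match}
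Suppose $g(u)>g(0+)$ for all $u>0$, and let $G(u)=\int_0^ug$. Then $\C(M)=\E[G(M)-M]$ collapses on $\{g_t:0<t\le\infty\}$.
\end{prop}

For case (F), define the \emph{gain--loss criterion}
\begin{equation}\label{eq:gl}
\C_{\mathrm{GL}}(M)=(\E M_-)^2+(1-\E M)_+ .
\end{equation}
Like a convex potential, it is convex, non-negative and non-increasing in $M$. It has no tuning parameter, and minimizing its empirical version is a convex quadratic program.

\begin{prop}[Unknown flip rate]\label{prop:gl}
$\C_{\mathrm{GL}}$ collapses on the family of all flip links.
\end{prop}

\begin{rmk}[Noise invariance and samples]
If $\E M>0$, then $\min_{t\ge0}\C_{\mathrm{GL}}(tM)$ is a strictly decreasing function of $\E M/\E|M|$. Random flips multiply this ratio by their level, so for any clean distribution they leave the optimal directions unchanged. The criterion thus combines noise invariance with accuracy on separable data, the two properties whose tradeoff \citet{ls22} proposed to study for potentials. On a flip problem, the empirical ratio converges almost surely and uniformly over the unit sphere to a continuous function, which is maximal exactly where $D=0$. Empirical minimizers of \eqref{eq:gl} are therefore strongly consistent.
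\end{rmk}

The usual risk-sensitive criteria do not share this ability. OCE and DRO risks dominate the mean and preserve constants, so for non-negative convex losses they fall under the second part of the next result.

\begin{prop}[Standard criteria]\label{prop:standard}
Suppose $\GG$ contains two flip links. Then $\E\phi(M)$ does not collapse on $\GG$ for any convex $\phi$. Neither does any convex criterion that satisfies $\C(M)\ge\E\phi(M)$ for all $M$ and $\C(0)=\phi(0)$, for some convex $\phi\ge0$.
\end{prop}

\subsection{Families on which every criterion fails}\label{sec:cannot}

Theorem \ref{thm:main} leaves open whether a well-chosen criterion could always stay close to the Bayes classifier. This is ruled out for all the remaining families, except for the boundary case of a single scale family together with its limits.

\begin{thm}[Coin-flip failure]\label{thm:coin}
Suppose $\GG$ does not satisfy \textup{(F)} and is not contained in $\{g_t:0\le t\le\infty\}$ for any link $g$. Then for every convex criterion and every $\varepsilon>0$, there are a problem in $\RR^2$ with link in $\GG$ and a minimizing sequence such that $D(w_n)\ge1/2-\varepsilon$ for all $n$.
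\end{thm}

\begin{rmk}[Special case: Massart noise]
Fix $\eta\in(0,1/2)$ and let $\eta'=\min\{\eta,\varepsilon\}$. Take two non-flip links with values in $[1-2\eta',1]$ on $(0,\infty)$ that are not rescalings of each other. Their problems have Massart noise bounded by $\eta$, and $\err(w)\ge(1-\eta')D(w)$. Hence every convex criterion has a minimizing sequence with error at least $1/2-2\varepsilon$ on a problem whose Bayes error is at most $\eta$. This extends the qualitative conclusion of \citet[Thm.~3.1]{dgt} from losses to all convex criteria. Theorem \ref{thm:coin} also applies to the examples of Remark \ref{rmk:cases}. Those links are continuous at zero, so there a large disagreement need not mean a large excess error.
\end{rmk}

\subsection{Why nothing else works}\label{sec:why}

The proof places most of the input mass very near the origin. That mass is almost invisible to the criterion, but it is split nearly in half by any direction not very close to $w^*$. A criterion that avoids coin-flip failure must therefore regard the true score, suitably scaled, as optimal among \emph{all} scores on the remaining inputs.

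This lets us study the optimal value of the criterion as a function of the distribution of the confidence $|\E[Y\mid X]|$. Duality bounds the variation of this value through example weights, and we show that the weights can be chosen bounded, positive and Lipschitz in the confidence. The first-order effect of a perturbation is then an integral against the derivative of the inverse link. Two links that are not rescalings give two different first-order bounds. Together these make \emph{every} distribution in a suitable grid a strict minimizer of the value along some grid line, which is impossible because the grid has fewer lines than points. Two further arguments, about events of vanishing probability, exclude the other combinations of links. The gain--loss criterion escapes because its optimal value depends only on the largest confidence present.

\section{Concluding Remarks}

For linear classifiers under symmetric monotone noise, we now know when replacing the mean by another convex criterion makes consistent learning possible. It does so for an unknown flip rate and for no other unknown feature of the link. The criterion that achieves this lies outside the OCE and DRO families built on non-negative losses. We have not classified asymmetric or multi-class noise. Non-convex criteria such as Flooding and SoftAD, and criteria tuned to a known geometric margin, are also outside the scope of our results.

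\appendix

\section{Additional Notes}

\paragraph{Origins of the gain--loss criterion}
Maximizing $\E M/\E|M|$ is equivalent to maximizing the gain--loss ratio $\E M_+/\E M_-$, which \citet{bernardo} introduced in asset pricing. Our weights play the role of their pricing kernels. Minimizing total violation under a normalization of the mean score goes back to linear programming methods for discriminant analysis \citep{glover}. The calculation behind Proposition \ref{prop:gl} is the one behind the leaky losses of \citet{bylander} and \citet{dgt}, with the leakage now set by the data. The use of heavy points near the origin in our lower bound is inspired by \citet{ls10}.

\paragraph{Unknown links}
A misspecified convex loss can recover $w^*$ up to scale under restrictions on the input distribution \citep{ruud,liduan,liu}. Procedures that repeatedly re-estimate the link, such as that of \citet{kalai}, avoid those restrictions but do not minimize one fixed convex criterion. Theorem \ref{thm:main} shows that some such concession is necessary.

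\paragraph{The density assumption}
Requiring a density strengthens the negative results. In the positive results it removes ties. If the input has atoms, a minimizer of $\C_{\mathrm{GL}}$ may give some of them a score of exactly zero.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the positive results}

Write $U=\ip{w^*}{X}$ and let $\overline M_w=\sign(U)\ip{w}{X}$ be the clean margin. Since $X$ has a density, $D$ is continuous away from $0$. Moreover, $v\neq0$ satisfies $D(v)=0$ exactly when $\E(\overline M_v)_-=0$.

\begin{proof}[Proof of Proposition \ref{prop:gl}]
Let the flip level be $c$ and set $r=(1-c)/(2c)$. Put $A(w)=\E(\overline M_w)_-$ and $B(w)=\E M_w=c\,\E\overline M_w$. Since $|M_w|=|\overline M_w|$, we have $\E(M_w)_-=A(w)+rB(w)$.

Let $f(B)=r^2B^2+(1-B)_+$ and $f^*=\min_{B\ge0}f(B)<1$. The objective exceeds $1$ if $B(w)<0$, and otherwise it is at least $A(w)^2+f(B(w))$. It equals $f^*$ at a positive multiple of $w^*$. Thus a minimizing sequence has $A(w_n)\to0$ and $\liminf B(w_n)\ge1-f^*>0$. So $\|w_n\|$ is eventually bounded away from zero, and each limit point $v$ of $w_n/\|w_n\|$ has $A(v)=0$. Hence $D(w_n)\to0$.
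\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:match}]
For finite $t$, rescale $w^*$ so that $t=1$. With $S=\ip{w}{X}$, the objective is $\E[G(S)-g(U)S]$, because $G$ is even. The integrand is minimized at $S=U$, where it equals $-H(U)$ with $H(u)=ug(u)-G(u)$. The hypothesis on $g$ gives $H(u)>0$ for $u\ne0$. When $SU\le0$ the integrand is non-negative. The excess objective is therefore at least $\E[H(U);\,SU\le0]$, which forces $D(w_n)\to0$.

For $t=\infty$, the objective is $\E\chi(\overline M_w)$ with $\chi(x)=G(x)-b_gx$. This function is non-increasing, strictly decreasing on $(-\infty,0]$, and has $\chi(0)=0$ and $\chi'(0+)<0$. In particular the infimum of the objective is negative. It suffices to consider two kinds of minimizing subsequence.

If $w_n\to w$, then $w\ne0$ is a minimizer. We must have $\overline M_w\ge0$ almost surely, since otherwise $w+w^*$ would be strictly better. If instead $\|w_n\|\to\infty$ and $w_n/\|w_n\|\to v$, then the objective divided by $\|w_n\|$ tends to $2b_g\E(\overline M_v)_-$. This limit must be zero, since the objective is eventually negative. In both cases $D(w_n)\to0$.
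\end{proof}

\subsection{Reduction to finite designs}\label{sec:reduction}

\paragraph{Convex order}
Write $N\preceq M$ if $\E f(N)\le\E f(M)$ for all convex $f$. Equivalently, the means agree and $\E(N-\tau)_+\le\E(M-\tau)_+$ for all $\tau$. By \citet{strassen}, this holds if and only if some coupling has $N=\E[M\mid N]$. We use the standard fact \citep[cf.][]{dana} that
\begin{equation}\label{eq:jensen}
N\preceq M\implies\C(N)\le\C(M).
\end{equation}
To see it, average $n$ copies of $M$ that are conditionally independent given $N$. By (C1) and (C2) the average has criterion at most $\C(M)$, and it converges boundedly to $N$.

Let $B(c,m)$ take the values $\pm1$ with probabilities $m(1\pm c)/2$, and the value $0$ otherwise. Among laws on $[-1,1]$ with a given mean, the one supported on the endpoints is the largest in convex order. Hence
\begin{equation}\label{eq:shrink}
(c/c')\,B(c',m)\preceq B(c,m)\qquad(0\le c\le c'\le1,\ c'>0).
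\end{equation}

\paragraph{Standing assumptions}
Fix a convex criterion, normalized so that $\C(0)=0$, and a family $\GG$ containing a link with $a_g<1$. Put $b^*=\sup_{g\in\GG}b_g$. Let $q$ be the supremum of $\limsup D(w_n)$ over all problems in $\RR^2$ with link in $\GG$ and all their minimizing sequences. In \S\ref{sec:reduction} and \S\ref{sec:obstructions} we assume $q<1/2$, and we fix $p\in(0,1)$ and $L>1$ such that
\begin{equation}\label{eq:pL}
(1-p)(1-1/L)/2>q .
\end{equation}
Define
\[
\alpha(c,m)=\inf_{t\ge0}\C(tB(c,m))\le0,\qquad \iota(c)=\alpha(c,p).
\]

\paragraph{Designs}
A \emph{design} $\mu$ has finitely many levels $i=0,\dots,n$, with probabilities $\pi_i>0$ and confidences $c_i$. We require $\pi_0\ge1-p$, $c_0=0$, and $c_i\in(0,1]$ for $i\ge1$. Let $I$ have law $\pi$, and let $\sigma\in\{-1,1\}$ satisfy $\E[\sigma\mid I]=c_I$. A \emph{score} is a vector $v$ with $v_0=0$. The \emph{value} of the design is
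\[
V(\mu)=\inf_v\C(\sigma v_I)\le0 .
\]
By \eqref{eq:jensen}, allowing $v_0\ne0$ would not change the value. A non-zero score $u\ge0$ is \emph{true} if, for some $g\in\GG$, either
\begin{itemize}
\item[(T1)] $g(u_i-)\le c_i\le g(u_i+)$ for all $i\ge1$, or
\item[(T2)] the $c_i$ with $i\ge1$ all equal $a_g$, or all equal $b_g$.
\end{itemize}

\begin{lem}[Embedding]\label{lem:embed}
Let $u$ be true and let $v$ be any score. For $\delta\in(0,1)$ there are numbers $t_\delta>0$ and uniformly bounded variables $N_\delta,N'_\delta$, both converging in distribution to $\sigma u_I$ as $\delta\downarrow0$, such that:
\begin{itemize}
\item[\textup{(a)}] $\C(t_\delta N_\delta)<0$ and $\limsup_{\delta\downarrow0}\C(t_\delta N_\delta)\le\C(\sigma v_I)$;
\item[\textup{(b)}] $\|N'_\delta\|_\infty\to\max_iu_i$ and $\inf_{t\ge0}\C(tN'_\delta)>\inf_M\C(M)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\zeta_1,\zeta_2$ be uniform on $[-1,1]$. With all auxiliary variables independent, set
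\[
X=(\delta^2\zeta_1,\ \delta\zeta_2)\ \text{ if }I=0,\qquad X=(u_i+\delta\omega_i,\ v_i+\delta\zeta_2)\ \text{ if }I=i\ge1 .
\]
Under (T1), take $w^*=(1,0)$. Let $\omega_i$ be a mixture of the uniform laws on $[-1,-\frac12]$ and $[\frac12,1]$, with weights that average $g(u_i-)$ and $g(u_i+)$ to $c_i$. Under (T2), let $\omega_i$ be uniform on $[\frac12,1]$, and take $w^*=(\delta,0)$ in the case of $a_g$ and $w^*=(\delta^{-2},0)$ in the case of $b_g$. Each choice defines a $g$-problem in which $\E[Y\mid I=i]\to c_i$. Thus $YX\to(\sigma u_I,\sigma v_I)$ in distribution.

Let $W_\delta=\{w:w_1>0,\ |w_2|<L\delta w_1\}$, and condition on $I=0$. If $w_1\le0$, symmetry of $\zeta_2$ shows that $w$ disagrees with $w^*$ with probability at least $1/2$. If $w_1>0$ and $w\notin W_\delta$, they disagree whenever $|\zeta_2|\ge1/L$ and $w_2\zeta_2\zeta_1<0$. So $D(w)\ge(1-p)(1-1/L)/2$ outside $W_\delta$. By \eqref{eq:pL}, every minimizing sequence eventually lies in $W_\delta$.

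In particular $w=0$ is not a minimizer. We can therefore pick $w\in W_\delta$ with $\C(M_w)<0$ and $\C(M_w)\le\C(M_{(0,1)})+\delta$. Taking $t_\delta=w_1$ and $N_\delta=M_w/w_1$ gives (a). The closed ray through $(1,L\delta)$ misses $W_\delta$, so it contains no minimizing sequence. Taking $N'_\delta=M_{(1,L\delta)}$ gives (b).
\end{proof}

\begin{lem}[Non-degeneracy]\label{lem:nondeg}\leavevmode
\begin{itemize}
\item[\textup{(a)}] If $a_g<c\le1$ for some $g\in\GG$, then $\iota(c)<0$.
\item[\textup{(b)}] If $\E M\le0$, then $\C(M)\ge0$. If the confidences of $\mu$ are at most $b\in(0,1]$, then $V(\mu)\ge\iota(b)$.
\item[\textup{(c)}] If $0<b<b^*$, some constant $T>0$ has $\C(T)<\iota(b)$. In particular $\iota(b)$ is finite.
\end{itemize}
\end{lem}
\begin{proof}
(a) Choose a continuity point $u>0$ of $g$ with $c'=g(u)<c$. Apply Lemma \ref{lem:embed} to the design with one non-zero level, of mass $p$ and confidence $c'$. Then $N_\delta\to uB(c',p)$, and $s_\delta=\E N_\delta/(pc)$ tends to $s=uc'/c\in(0,u)$. We claim that $s_\delta B(c,p)\preceq N_\delta$ for small $\delta$. The means agree. Fix $s'\in(s,u)$. For $|\tau|\le s'$, the chord of $x\mapsto(x-\tau)_+$ over $[-u,u]$ lies strictly above that function at $\pm s$, so
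\[
\E(sB(c,p)-\tau)_+<\E(uB(c',p)-\tau)_+ .
\]
By uniform convergence on $[-s',s']$, the same inequality holds for $s_\delta B(c,p)$ and $N_\delta$ when $\delta$ is small. For $|\tau|>s'>s_\delta$, Jensen's inequality gives $\E(s_\delta B(c,p)-\tau)_+=(\E N_\delta-\tau)_+\le\E(N_\delta-\tau)_+$. This proves the claim, and so $\iota(c)\le\C(t_\delta N_\delta)<0$.

(b) By (a) and \eqref{eq:jensen}, $\C$ is negative at some positive constant. By convexity it is non-negative at non-positive constants. Since $\C(M)\ge\C(\E M)$, the first claim follows.

For the second, take an event $A\supset\{I\ne0\}$ of probability $p$, and let $B\sim B(b,1)$ be independent of $(I,\mathbf 1_A)$. Applying \eqref{eq:shrink} on each level gives $(c_Iv_I/b)B\preceq\sigma v_I$. Conditioning on $(B,\mathbf 1_A)$ then gives $tB(b,p)\preceq\sigma v_I$ for some real $t$. Finally, $\C(tB(b,p))\ge\iota(b)$ holds by definition if $t\ge0$, and by the first claim if $t<0$.

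(c) Choose $g\in\GG$ and a continuity point $u>0$ with $c=g(u)>b$. Lemma \ref{lem:embed} gives $N'_\delta\to uB(c,p)$, and $s_\delta=\E N'_\delta/(pb)$ tends to $uc/b>u$. For small $\delta$ we thus have $|N'_\delta|\le s_\delta$ and $\E|N'_\delta|\le ps_\delta$. A convex function on $[-s_\delta,s_\delta]$ lies below its linear interpolant at $\{-s_\delta,0,s_\delta\}$. That interpolant is an affine function plus a non-negative multiple of $|x|$, so $N'_\delta\preceq s_\delta B(b,p)$. Lemma \ref{lem:embed}(b) now yields $M$ with $\C(M)<\iota(b)$. Take $T=\E M$, which is positive by part (b).
\end{proof}

The next lemma supplies the regularity that we did not assume of $\C$.

\begin{lem}[Weights]\label{lem:weights}
For each $0<b<b^*$ there are constants $0<\kappa_b\le K_b$ with the following property. Every design $\mu$ with confidences at most $b$ has weights $\xi=k_I(1-\sigma c_I)$ such that
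\[
\E[\xi\sigma\mid I]=0,\qquad \kappa_b\le\xi\le K_b,\qquad |k_i-k_j|\le K_b|c_i-c_j|,
\]
and, for every bounded $N$ jointly distributed with $(I,\sigma)$,
\begin{equation}\label{eq:dual}
\C(N)\ge V(\mu)-\E[\xi N].
\end{equation}
\end{lem}
\begin{proof}
On the finite-dimensional space of functions of $(I,\sigma)$, let $F(N)=\inf_v\C(N+\sigma v_I)$, with $v_0$ unrestricted. This function is convex and nowhere $+\infty$. Its value $F(0)=V(\mu)$ is finite by Lemma \ref{lem:nondeg}, so it is finite everywhere and has a subgradient $-\xi$ at $0$. Since $F(\sigma v_I)=F(0)$ for all $v$, we get $\E[\xi\sigma\mid I]=0$. Conditioning on $(I,\sigma)$ and using \eqref{eq:jensen} gives \eqref{eq:dual}.

The functions $\xi$ with these two properties form a non-empty closed convex set. Take its element of least $L^2$ norm. The condition $\E[\xi\sigma\mid I]=0$ says that $\xi$ has equal integrals over the atoms $(i,+)$ and $(i,-)$. Equivalently, its values there are $\xi_i^\pm=k_i(1\mp c_i)$.

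We claim that no $i,j$ have both $\xi_i^+>\xi_j^+$ and $\xi_i^->\xi_j^-$. For any $\sigma$-field $\mathcal A$, inequality \eqref{eq:dual} survives replacing $\xi$ by $\E[\xi\mid\mathcal A]$, because $\C(N)\ge\C(\E[N\mid\mathcal A])$. It therefore survives partially averaging $\xi$ over two atoms. If such $i,j$ existed, we could partially average over $(i,+),(j,+)$ and then over $(i,-),(j,-)$, transferring the same small integral from level $i$ to level $j$ each time. This preserves $\E[\xi\sigma\mid I]=0$ and strictly lowers the norm, which proves the claim.

Apply \eqref{eq:dual} to the constant $T$ of Lemma \ref{lem:nondeg}(c) and to the constant $-1$. This gives
\[
0<\frac{\iota(b)-\C(T)}{T}\le\E\xi\le\C(-1)-\iota(b).
\]
So some $k_i$ is positive, and by the claim all of them are. The claim also gives
\[
\frac{k_i}{k_j}\le\max\left\{\frac{1-c_j}{1-c_i},\frac{1+c_j}{1+c_i}\right\}\le1+\frac{|c_i-c_j|}{1-b}.
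\]
The last two displays yield constants $\kappa_b,K_b$ that do not depend on $\mu$.
\end{proof}

\begin{lem}[True scores are optimal]\label{lem:true}
Let $0<b<b'<b^*$, and let $\mu$ have confidences at most $b$. Every score $v$ satisfies
\begin{equation}\label{eq:growth}
\C(\sigma v_I)\ge\iota(b')+\kappa_{b'}(b'-b)\,\E|v_I| .
\end{equation}
Every true score $u$ satisfies $V(\mu)=\min_{t\ge0}\C(t\sigma u_I)$.
\end{lem}
\begin{proof}
Raise all non-zero confidences to $b'$, and let $\sigma'$ and $\xi$ be the sign and weights of the new design. We can realize the law of $\sigma v_I$ as $N=\widetilde\sigma|v_I|$, where $\widetilde\sigma\le\sigma'$ is a sign with conditional mean $\pm c_I$. Then
\[
\E[\xi N]=-\E[\xi(\sigma'-\widetilde\sigma)|v_I|]\le-\kappa_{b'}(b'-b)\,\E|v_I|.
\]
Now \eqref{eq:dual} and Lemma \ref{lem:nondeg}(b) give \eqref{eq:growth}. In particular, the minimum over $t\geq0$ is attained.

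Fix $v$ and apply Lemma \ref{lem:embed}(a). By convexity, $\C(tN_\delta)\le0$ for $0\le t\le t_\delta$. If $t_\delta\to\infty$ along a sequence $\delta\downarrow0$, then $\C(t\sigma u_I)\le0$ for all $t\ge0$, contradicting \eqref{eq:growth}. So $t_\delta$ has a finite limit point $t$, and $\C(t\sigma u_I)\le\C(\sigma v_I)$. Since $v$ was arbitrary, we are done.
\end{proof}

As a first consequence, let $c\in\{a_g,b_g\}$ for some $g\in\GG$, with $0<c<b^*$. Take two levels of confidence $c$, with masses $m$ and $p-m$. The scores $(1,0)$ and $(1,1)$ on these levels are both true by (T2). Hence
\begin{equation}\label{eq:mass}
\alpha(c,m)=\iota(c)\quad\text{for all }0<m\le p,\qquad\text{and the infimum is attained.}
\end{equation}

\subsection{Three obstructions}\label{sec:obstructions}

For a non-flip link $g$, define its inverse on $[0,b_g)$ by $h(c)=\inf\{u>0:g(u)\ge c\}$. It is non-decreasing and left-continuous, with $h(0)=h(0+)=0$, and $h(c)>0$ exactly when $c>a_g$. It determines the link through $g(u)=\sup\{c:h(c)<u\}$. Also $g(h(c)-)\le c\le g(h(c)+)$. So if $g\in\GG$ and the confidences lie below $b_g$, the score $u_i=h(c_i)$ is true whenever it is non-zero.

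\begin{lem}\label{lem:top}
Every non-flip link $g\in\GG$ has $b_g=b^*$.
\end{lem}
\begin{proof}
Suppose $b=b_g<b^*$, and fix $a_g<c_1<c_2<b$. Let $\mu_m$ have mass $p-m$ at confidence $c_1$ and mass $m$ at confidence $c_2$, and let $\xi$ be its weights. By \eqref{eq:mass} there is $t_m\ge0$ with $\C(t_mB(b,m))=\iota(b)$. By \eqref{eq:growth}, $mt_m\le R$ for a constant $R$ independent of $m$ and $c_2$.

Realize $t_mB(b,m)$ as $N=t_m\sigma'\mathbf 1\{I=2\}$, where on that level $\sigma'\ge\sigma$ is a sign with mean $b$. Then $\E[\xi N]=t_m\E[\xi(\sigma'-\sigma);\,I=2]\le K_bR(b-c_2)$. By \eqref{eq:dual},
\[
V(\mu_m)\le\iota(b)+K_bR(b-c_2).
\]
On the other hand, Lemma \ref{lem:true} gives $V(\mu_m)=\C(s_m\sigma h(c_I))$ with $s_m\ge0$. The $s_m$ are bounded, by \eqref{eq:growth} and $h(c_1)>0$. Letting $m\downarrow0$ along a subsequence and using (C3), we obtain $\iota(c_1)\le\iota(b)+K_bR(b-c_2)$. Letting $c_2\uparrow b$ gives $\iota(c_1)\le\iota(b)$.

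However, $\iota(c_1)$ is negative by Lemma \ref{lem:nondeg}(a), so it is attained at some $t>0$. Applying \eqref{eq:growth} to the pair $c_1<b$ gives $\iota(c_1)\ge\iota(b)+\kappa_b(b-c_1)pt>\iota(b)$, a contradiction.
\end{proof}

\begin{lem}\label{lem:rare}
Suppose $\GG$ contains a non-flip link $g$. Then $\sup_{0<m\le p}\alpha(c,m)=0$ for every $0<c<b^*$. Moreover, every flip link in $\GG$ is $g_0$ or $g_\infty$.
\end{lem}
\begin{proof}
Suppose instead that $\alpha(c,m)\le-\theta<0$ for all $m\le p$. By Lemma \ref{lem:top} we can choose $\max\{a_g,c\}<c_1<c_2<b_g$. Put $u_i=h(c_i)>0$. For $m\le p/2$, let $\mu_m$ have mass $m$ at each of $c_1$ and $c_2$, and let $M_m=t_m\sigma u_I$ attain its value, with $t_m\ge0$. By \eqref{eq:jensen} and \eqref{eq:shrink},
\[
\C(\E M_m)\le V(\mu_m)\le\alpha(c_2,m)\le\alpha(c,m)\le-\theta .
\]
Since $\C$ is continuous at $0$ and $\E M_m=mt_m(c_1u_1+c_2u_2)$, there is $\rho>0$ with $mt_m\ge\rho$ for all $m$.

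We now realize the law of $M_{m/2}$ inside level $2$ of $\mu_m$. Split that level into two halves, independently of $\sigma$. On one half put $N=t_{m/2}u_2\sigma$. On the other put $N=t_{m/2}u_1\widetilde\sigma$, where $\widetilde\sigma\le\sigma$ is a sign with mean $c_1$. Elsewhere put $N=0$. With $\xi$ the weights of $\mu_m$,
\[
\E[\xi N]\le-\kappa_{c_2}(m/2)\,t_{m/2}\,u_1(c_2-c_1).
\]
Thus \eqref{eq:dual} gives $V(\mu_{m/2})\ge V(\mu_m)+\kappa_{c_2}\rho\,u_1(c_2-c_1)$. Repeated halving drives the value to $+\infty$, although values are at most $0$. This proves the first claim.

Now let $\GG$ contain a flip link of level $c<b^*$. The first claim and \eqref{eq:mass} give $\iota(c)=0$, so $c\le a_g$ by Lemma \ref{lem:nondeg}(a). Then $0<a_g<b^*$, and likewise $\iota(a_g)=0$. Applying Lemma \ref{lem:nondeg}(a) to the flip link gives $a_g\le c$. So every flip level in $\GG$ is $a_g$ or $b^*=b_g$.
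\end{proof}

\begin{lem}\label{lem:rigid}
Any two non-flip links in $\GG$ are rescalings of each other.
\end{lem}
\begin{proof}
By Lemma \ref{lem:top}, their inverses $h_1,h_2$ are both defined on $[0,b^*)$. Suppose they are not proportional. Then for some $b<b^*$ they are non-zero and non-proportional on $[0,b]$. Define measures by $\lambda_j[0,s)=h_j(s)$ for $s\le b$. Neither has an atom at $0$, so they are linearly independent finite measures on $(0,b)$.

\emph{Step 1: finitely many perturbations.}
Let $\mathcal K$ be the set of $K_b$-Lipschitz functions from $[0,b]$ to $[\kappa_b,K_b]$. It is compact in the uniform norm. For each $k\in\mathcal K$, the measures $k\lambda_1$ and $k\lambda_2$ are linearly independent, so some $\Psi\in C_c^\infty(0,b)$ has integrals $2$ and $-2$ against them. By compactness there are $\Psi_1,\dots,\Psi_r\in C_c^\infty(0,b)$ such that every $k\in\mathcal K$ has an index $l$ with
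\begin{equation}\label{eq:split}
\int k\Psi_l\,d\lambda_1>1,\qquad\int k\Psi_l\,d\lambda_2<-1 .
\end{equation}

Let $\Delta=b/n$ and $c_i=i\Delta$, with $n$ large. Extend each $\Psi_l$ by zero, and for $0\le i\le n$ put
\[
\nu^l_i=\frac{\Psi_l(c_{i+1})-2\Psi_l(c_i)+\Psi_l(c_{i-1})}{\Delta}.
\]
Then $\nu_0^l=0$, and $\sum_i|\nu_i^l|$ is bounded independently of $n$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_i\nu_i^l=0,\qquad\sum_ic_i\nu_i^l=0,\qquad\sum_{i>j}(c_i-c_j)\nu_i^l=\Psi_l(c_j).
\end{equation}

\emph{Step 2: the first-order effect.}
Take positive masses $\pi$ on $c_0,\dots,c_n$ with $\pi_0=1-p$, and put $Z=\sigma c_I$. By linear interpolation, the weights of this design are $\xi(Z)=k(|Z|)(1-Z)$ for some $k\in\mathcal K$. Let $Z'$ be the corresponding variable for the masses $\pi'=\pi+s\nu^l$, and couple $Z$ and $Z'$ by their quantiles. When $|s|$ is small relative to $\min_i\pi_i$, they are always equal or adjacent on the grid $\{-c_n,\dots,c_n\}$.

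Let $(h,\lambda)$ be either $(h_1,\lambda_1)$ or $(h_2,\lambda_2)$, with $h$ extended to an odd function. The net mass moving outward across the edge between $\pm c_j$ and $\pm c_{j+1}$ is $sF_j^\pm$, where
\[
F_j^\pm=\sum_{i>j}\nu_i^l\,\frac{1\pm c_i}{2}.
\]
Since $\E[\xi(Z)h(Z)]=0$, we get
\[
\E[\xi(Z)h(Z')]=s\sum_{j=0}^{n-1}\big(h(c_{j+1})-h(c_j)\big)\big(F_j^+\xi(z_j^+)-F_j^-\xi(z_j^-)\big),
\]
where $z_j^\pm$ is the endpoint of the edge from which the mass departs. We have $\xi(z_j^\pm)=k(c_j)(1\mp c_j)+O(\Delta)$, and by \eqref{eq:parts},
\[
F_j^+(1-c_j)-F_j^-(1+c_j)=\sum_{i>j}(c_i-c_j)\nu_i^l=\Psi_l(c_j).
\]
As $k\Psi_l$ is uniformly Lipschitz, it follows that
\begin{equation}\label{eq:first}
\E[\xi(Z)h(Z')]=s\Big(\int k\Psi_l\,d\lambda+O(\Delta)\Big).
\end{equation}
The implied constant does not depend on $n,\pi,k,l$ or $s$. Fix $n$ so that the error term is less than $1$ in absolute value.

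\emph{Step 3: counting.}
Choose positive base masses $\bar\pi$ with $\bar\pi_0=1-p$. Put so much of the remaining mass on $c_n=b$ that $\bar c=p^{-1}\sum_i\bar\pi_ic_i$ exceeds $a_g$ for the first link. For small $\varepsilon>0$, consider the designs
\[
\pi(x)=\bar\pi+\varepsilon\sum_{l=1}^rx_l\nu^l,\qquad x\in\{0,\dots,r\}^r .
\]
We take $\varepsilon$ small enough that all masses are positive and Step 2 applies to any two points of an axis-parallel line. By \eqref{eq:parts}, all these designs have the same $\bar c$. Scores that are constant on the non-zero levels then show that $V(\pi(x))\le\iota(\bar c)<0$.

Fix $x$. Let $k$ describe the weights of $\pi(x)$, and choose $l$ as in \eqref{eq:split}. Let $x'\ne x$ differ from $x$ only in coordinate $l$. Whichever sign that difference has, \eqref{eq:split} and \eqref{eq:first} give $h\in\{h_1,h_2\}$ with $\E[\xi(Z)h(Z')]<0$. Both inverses give true scores, so Lemma \ref{lem:true} yields $V(\pi(x'))=\C(th(Z'))$. Here $t>0$, because the value is negative. By \eqref{eq:dual},
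\[
V(\pi(x'))\ge V(\pi(x))-t\,\E[\xi(Z)h(Z')]>V(\pi(x)).
\]
Thus each of the $(r+1)^r$ grid points is the unique minimizer of $V$ on some axis-parallel line. There are only $r(r+1)^{r-1}$ such lines, a contradiction.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
The family contains a non-flip link $g$. If $q<1/2$, Lemmas \ref{lem:rare} and \ref{lem:rigid} give $\GG\subset\{g_t:0\le t\le\infty\}$, contrary to hypothesis. So $q\ge1/2$. Take a minimizing sequence with $\limsup D(w_n)>1/2-\varepsilon$ and pass to a subsequence.
\end{proof}

Exact collapse gives one more piece of information.

\begin{lem}\label{lem:exact}
Suppose $\C$ collapses on $\GG$, $\C(0)=0$, and $\GG$ contains a flip link of level $c<b^*$. Then $\alpha(c,m)$ is the same finite negative number for all $m\in(0,1)$.
\end{lem}
\begin{proof}
Here $q=0$, so every $p\in(0,1)$ satisfies \eqref{eq:pL}. By \eqref{eq:mass}, $\alpha(c,\cdot)$ is finite and constant on $(0,1)$.

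In any problem with this flip link, $w=0$ is not a minimizer, so $\C(M_w)<0$ for some $w$. We have $M_w=B\,\overline M_w$, where $B\sim B(c,1)$ is independent of $X$. Conditioning on $B$ gives $\C(tB)<0$ with $t=\E\overline M_w$, and $t>0$ by Lemma \ref{lem:nondeg}(b). By (C3), $\C(tB(c,m))<0$ for $m$ close to $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:standard}]
Subtract $\C(0)$ from the criterion, and let $c$ be the smaller of two flip levels in $\GG$. For an expected loss, $\alpha(c,m)=m\,\alpha(c,1)$. For a criterion of the second kind, $\alpha(c,m)\ge-m\phi(0)$. Both are incompatible with Lemma \ref{lem:exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sufficiency and the statements about expected losses follow from Propositions \ref{prop:match}, \ref{prop:gl} and \ref{prop:standard}.

For necessity, suppose that $\C$ collapses on $\GG$ and that $g\in\GG$ is not a flip link. Lemmas \ref{lem:rare} and \ref{lem:rigid} give $\GG\subset\{g_t:0\le t\le\infty\}$. If $g_0\in\GG$, then Lemma \ref{lem:exact} with $c=a_g$ contradicts the first claim of Lemma \ref{lem:rare}. So $g_0\notin\GG$.

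Finally, suppose $g(u)=g(0+)$ for some $u>0$. Since inputs are bounded, every $g_0$-problem becomes a $g$-problem after shrinking $w^*$. Then $\C$ collapses on $\GG\cup\{g_0\}$, which we have just excluded. Hence (S) holds.
\end{proof}

\end{document}
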